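\documentclass[twocolumn]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Q}{\mathfrak{Q}}
\newcommand{\T}{\mathfrak{T}}
\newcommand{\Sp}{\mathfrak{S}}
\newcommand{\A}{\mathfrak{A}}
\newcommand{\F}{\mathfrak{F}}
\newcommand{\seq}[1]{\langle#1\rangle}
\newcommand{\adm}{\xrightarrow{\alpha}}
\newcommand{\ct}[1]{\textsc{[#1]}}
\newcommand{\heading}[1]{\subsection*{\raggedright #1}}
\newenvironment{clauses}
 {\begin{list}{}{\setlength{\topsep}{2pt}\setlength{\itemsep}{1pt}%
  \setlength{\parsep}{0pt}\setlength{\leftmargin}{26pt}%
  \setlength{\labelwidth}{22pt}\setlength{\labelsep}{4pt}}\raggedright}
 {\end{list}}

\title{A DIRECT PROOF OF KING'S SATISFIABILITY THEOREM\\
FOR TYPED FEATURE STRUCTURES}
\author{Claude}
\date{Autonomous unpublished manuscript}

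\begin{document}
\maketitle

\heading{ABSTRACT}

A typed feature structure is satisfiable if it is true of some object.
King proved that, over a rational signature, a feature structure is
satisfiable iff it has a resolvant, and hence that satisfiability is
decidable if the signature is also computable. I prove both results
directly from the definitions. One spare object per species suffices
to turn a resolvant into an interpretation, so the proof needs no
morphs, no canonical interpretation and no passage to a limit.

\heading{1. INTRODUCTION}

A description can commit us to more objects than it mentions. If each
person must have a mother who is a person, then the description `it is
a person' commits us to a mother, a mother's mother, and so on. To
show that a typed feature structure is satisfiable, one must meet all
such commitments at once. \ct{King 1994} gives a semantics for the
feature structures of \ct{Carpenter 1992}, and shows that over a
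rational signature the commitments can be met exactly when the feature
structure has a resolvant (his theorem~24). His main theorem follows:
over a rational and computable signature, satisfiability is decidable
(his theorem~27).

King supplies each missing value afresh. He extends a resolvant through
an infinite sequence of semi-morphs, takes their union to obtain a
morph, assembles all morphs into a canonical interpretation, and
relates truth in an interpretation to approximation of a morph. His
theorem~24 thus rests on nine preliminary results. However, a feature
structure can require two paths to lead to the same object, but it can
never require them to lead to different objects. So the missing values
can be shared. In this paper, I keep the states of the resolvant as
objects, add one spare object for each species, and send each missing
value to a suitable spare. In the example, one spare person serves as
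the mother of everyone who lacks one, herself included. Two short
propositions then replace the nine results.

The definitions, the two theorems and the generate-and-test algorithm
below are King's, and proposition~\ref{necessary} is part of his
proposition~21, which he states without proof. What I contribute is
the proof of proposition~\ref{sufficient}, whose ingredients are
familiar from other settings. \ct{Smolka 1992} reads a model off a
solved feature constraint. The canonical models of the description
logic $\mathcal{EL}$ reuse one witness per concept (see \ct{Baader et
al.\ 2005} and, closest to the construction here, \ct{Lutz et al.\
2009}). I use no result from these works. King's is the only earlier
proof of his theorems that I know, and both \ct{Gerdemann and King
1994} and \ct{Gerdemann 1995} refer the reader to it. I have not seen
the related theses \ct{G\"otz 1993} and \ct{Kepser 1994}.

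\heading{2. SIGNATURES, OBJECTS AND TRUTH}

I first recall King's semantics, in abbreviated notation but in its
full generality.

\begin{definition}
$\seq{\Q,\T,\preceq,\Sp,\A,\F}$ is a \emph{signature} iff
\begin{clauses}
\item $\Q$ and $\A$ are sets (of \emph{states} and \emph{attributes}),
\item $\preceq$ partially orders the set $\T$ (of \emph{types}),
\item $\Sp$ is the set of maximal types (the \emph{species}), and
\item $\F$ is a partial function from $\T\times\A$ to $\T$ such that
if $\F(\tau,\alpha)$ is defined and $\tau\preceq\tau'$ then
$\F(\tau',\alpha)$ is defined and
$\F(\tau,\alpha)\preceq\F(\tau',\alpha)$.
\end{clauses}
\end{definition}

Fix a signature. None of its sets is assumed to be finite. For species
$\sigma,\sigma'$ and an attribute $\alpha$, I write
$\sigma\adm\sigma'$ to mean that $\F(\sigma,\alpha)$ is defined and
$\F(\sigma,\alpha)\preceq\sigma'$.

\begin{definition}
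$\seq{U,S,A}$ is an \emph{interpretation} iff $U$ is a set (of
\emph{objects}), $S$ is a total function from $U$ to $\Sp$, $A$
assigns each attribute a partial function from $U$ to $U$, and,
writing $u\cdot\alpha$ for $A(\alpha)(u)$, for each $u\in U$ and each
$\alpha\in\A$,
\begin{clauses}
\item[(I1)] if $u\cdot\alpha$ is defined then
$S(u)\adm S(u\cdot\alpha)$, and
\item[(I2)] if $\F(S(u),\alpha)$ is defined then $u\cdot\alpha$ is
defined.
\end{clauses}
\end{definition}

A \emph{path} is a finite sequence of attributes. The dot extends to
paths: $u\cdot\varepsilon=u$ for the empty path $\varepsilon$, and
$u\cdot(\pi\alpha)=(u\cdot\pi)\cdot\alpha$, each side being defined
iff the other is.

\begin{definition}
$F=\seq{Q,q,\delta,\theta}$ is a \emph{feature structure} iff
\begin{clauses}
\item $Q$ is a finite set of states and $q\in Q$,
\item $\delta$ is a finite partial function from $Q\times\A$ to $Q$,
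\item $\theta$ is a total function from $Q$ to $\T$, and
\item some path runs to each state in $Q$.
\end{clauses}
Here $\varepsilon$ \emph{runs to} $q$ alone, and $\pi\alpha$ runs to
$p'$ iff $\pi$ runs to some $p$ with $\delta(p,\alpha)=p'$.
\end{definition}

\begin{definition}\label{truth}
A feature structure $F=\seq{Q,q,\delta,\theta}$ is \emph{true of} an
object $u$ in an interpretation $\seq{U,S,A}$ iff, whenever paths
$\pi_1$ and $\pi_2$ both run to $p\in Q$,
\begin{clauses}
\item $u\cdot\pi_1$ and $u\cdot\pi_2$ are defined and equal, and
\item $\theta(p)\preceq S(u\cdot\pi_1)$.
\end{clauses}
$F$ is \emph{satisfiable} iff it is true of some object in some
interpretation.
\end{definition}

\heading{3. FROM RESOLVANTS TO INTERPRETATIONS}

Satisfiability quantifies over all interpretations, whereas a
resolvant merely relabels the states of a feature structure. I pass
directly between the two.

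\begin{definition}
$\seq{Q,q,\delta,\rho}$ is a \emph{resolvant} of a feature structure
$\seq{Q,q,\delta,\theta}$ iff $\rho$ is a total function from $Q$ to
$\Sp$, and for all $p,p'\in Q$ and $\alpha\in\A$,
\begin{clauses}
\item[(R1)] $\theta(p)\preceq\rho(p)$, and
\item[(R2)] if $\delta(p,\alpha)=p'$ then $\rho(p)\adm\rho(p')$.
\end{clauses}
\end{definition}

\begin{proposition}\label{necessary}
Each satisfiable feature structure has a resolvant.
\end{proposition}

\begin{proof}
Let $\seq{Q,q,\delta,\theta}$ be true of $u$ in $\seq{U,S,A}$. For
each $p\in Q$, put
\[
\rho(p)=S(u\cdot\pi),\quad\text{where $\pi$ runs to $p$.}
\]
Such a $\pi$ exists. By definition~\ref{truth}, $u\cdot\pi$ is defined
and does not depend on which $\pi$ is taken, and (R1) holds. If
$\delta(p,\alpha)=p'$ and $\pi$ runs to $p$ then $\pi\alpha$ runs to
$p'$, so $\rho(p')=S((u\cdot\pi)\cdot\alpha)$. Applying (I1) to the
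object $u\cdot\pi$ gives (R2).
\end{proof}

For the converse, note that (R2) is just (I1) with states for objects.
A resolvant can therefore fail to be an interpretation only by lacking
values that (I2) demands. King's rationality condition says that there
is a species for each such value.

\begin{definition}
The signature is \emph{rational} iff, for each species $\sigma$ and
each attribute $\alpha$ with $\F(\sigma,\alpha)$ defined,
$\sigma\adm\sigma'$ for some species $\sigma'$.
\end{definition}

\begin{proposition}\label{sufficient}
If the signature is rational then each feature structure that has a
resolvant is satisfiable.
\end{proposition}

\begin{proof}
Let $\seq{Q,q,\delta,\rho}$ be a resolvant of
$F=\seq{Q,q,\delta,\theta}$. Let $U$ consist of $Q$ and one new object
$e_\sigma$ for each species $\sigma$. Put $S(p)=\rho(p)$ for $p\in Q$,
and $S(e_\sigma)=\sigma$. For $u\in U$ and $\alpha\in\A$, let
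$u\cdot\alpha$ be defined iff $\F(S(u),\alpha)$ is defined, and in
that case put
\[
u\cdot\alpha=
\begin{cases}
\delta(u,\alpha)&\text{if this is defined,}\\
e_\sigma&\text{otherwise,}
\end{cases}
\]
where $\sigma$ is a species chosen, by rationality, so that
$S(u)\adm\sigma$. Condition (I2) holds by construction. Condition (I1)
holds by (R2) in the first case, and by the choice of $\sigma$ in the
second. So this is an interpretation.

If $\delta(p,\alpha)$ is defined then $\F(S(p),\alpha)$ is defined, by
(R2), and so $p\cdot\alpha=\delta(p,\alpha)$. Hence, by induction on
length, each path $\pi$ that runs to $p$ satisfies $q\cdot\pi=p$.
Moreover $\theta(p)\preceq S(p)$, by (R1). Thus $F$ is true of $q$.
\end{proof}

\begin{theorem}[King]\label{characterisation}
If the signature is rational then a feature structure is satisfiable
iff it has a resolvant.
\end{theorem}

\begin{proof}
Combine propositions~\ref{necessary} and~\ref{sufficient}.
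\end{proof}

The interpretation in proposition~\ref{sufficient} has $|Q|+|\Sp|$
objects, so it is finite whenever $\Sp$ is, even if $\A$ is infinite.
For arbitrary $\Sp$, the selection of the species $\sigma$ uses the
axiom of choice, as does King's proof, which well-orders $\Sp$.

\heading{4. DECIDING SATISFIABILITY}

It remains to search for a resolvant. A feature structure is presented
to an algorithm by listing $Q$, $q$ and the finite tables of $\delta$
and $\theta$.

\begin{definition}
The signature is \emph{computable} iff
\begin{clauses}
\item $\Q$, $\T$ and $\A$ are countable and $\Sp$ is finite,
\item an effective function decides $\preceq$, and
\item an effective function, given $\tau\in\T$ and $\alpha\in\A$,
returns $\F(\tau,\alpha)$ or reports that it is undefined.
\end{clauses}
\end{definition}

\begin{theorem}[King]\label{main}
If the signature is rational and computable then some effective
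function decides, for each feature structure, whether it is
satisfiable.
\end{theorem}

\begin{proof}
Build the finite list of species into the program. Given
$\seq{Q,q,\delta,\theta}$, run through the finitely many functions
$\rho$ from $Q$ to $\Sp$. For each, test (R1) at each state and (R2)
at each entry of $\delta$. These tests are finite in number, and each
is effective because the signature is computable. Answer `true' if
some $\rho$ passes all of its tests, and `false' otherwise. By
theorem~\ref{characterisation}, the answer is correct.
\end{proof}

This completes the proof of King's main theorem. I close with a
by-product: the same argument shows that the theorem holds for each
computable signature, rational or not. Let $\Sp^+$ be the set of
species that some object in some interpretation has. The resolvant in
proposition~\ref{necessary} takes its labels from $\Sp^+$. Conversely,
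if $\sigma\in\Sp^+$ and $\F(\sigma,\alpha)$ is defined then (I2) and
(I1), applied to an object of species $\sigma$, give
$\sigma\adm\sigma'$ for some $\sigma'\in\Sp^+$. So the proof of
proposition~\ref{sufficient} applies, with $\Sp^+$ in place of $\Sp$,
to each resolvant with labels in $\Sp^+$. Thus a feature structure is
satisfiable iff it has such a resolvant, and the program of
theorem~\ref{main} is correct once its list of species is cut down to
$\Sp^+$. This shows that a correct program exists, but does not say
how to find the shorter list. For a rational signature, no cutting
down is needed.

\heading{References}

\begin{list}{}{\setlength{\leftmargin}{8pt}\setlength{\itemindent}{-8pt}%
\setlength{\itemsep}{2pt}\setlength{\parsep}{0pt}}\raggedright

\item \ct{Baader et al.\ 2005}
Franz Baader, Sebastian Brandt and Carsten Lutz. `Pushing the
$\mathcal{EL}$ envelope'. In \textsl{Proceedings of IJCAI}. 2005.

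\item \ct{Carpenter 1992}
Bob Carpenter. \textsl{The logic of typed feature structures}.
Cambridge University Press. 1992.

\item \ct{Gerdemann 1995}
Dale Gerdemann. \textsl{Term encoding of typed feature structures}.
arXiv:cmp-lg/9512005. 1995.

\item \ct{Gerdemann and King 1994}
Dale Gerdemann and Paul John King. `The correct and efficient
implementation of appropriateness specifications for typed feature
structures'. In \textsl{Proceedings of COLING}, pages 956--960.
arXiv:cmp-lg/9408001. 1994.

\item \ct{G\"otz 1993}
Thilo G\"otz. \textsl{A normal form for typed feature structures}.
Master's thesis, Universit\"at T\"ubingen. 1993.

\item \ct{Kepser 1994}
Stephan Kepser. \textsl{A satisfiability algorithm for a typed feature
logic}. Master's thesis, Universit\"at T\"ubingen. 1994.

\item \ct{King 1994}
Paul John King. `Typed feature structures as descriptions'. In
\textsl{Proceedings of COLING}, pages 1250--1254.
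arXiv:cmp-lg/9408003. 1994.

\item \ct{Lutz et al.\ 2009}
Carsten Lutz, David Toman and Frank Wolter. `Conjunctive query
answering in the description logic $\mathcal{EL}$ using a relational
database system'. In \textsl{Proceedings of IJCAI}. 2009.

\item \ct{Smolka 1992}
Gert Smolka. `Feature constraint logics for unification grammars'.
\textsl{Journal of Logic Programming} 12, pages 51--87. 1992.

\end{list}

\end{document}
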